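\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\Sph}{\mathbb S^{p-1}}
\newcommand{\A}{\mathscr A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\title{On the computability of approximate centerpoints for fuzzy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

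\begin{document}
\maketitle

\begin{abstract}
The fuzzy Tukey depth involves a continuum of directions and levels, and its halfspaces do not form a Vapnik--Chervonenkis class. We show that a deep fuzzy set can nevertheless be written down by a short formula. For each fixed $\eps\in(0,1)$, we give a random expression in intersections and convex hulls whose size is polynomial in both the sample size $n$ and the dimension $p$. With probability at least $1-2^{-n}$, this one expression maps every sample of $n$ fuzzy sets on $\R^p$ with non-empty compact convex levels to a fuzzy set of sample depth greater than $(1-\eps)/(p+1)$. The constant $1/(p+1)$ is the best possible in the worst case. The resulting estimator is monotone, affine equivariant and robust. When the levels of the data are rational polytopes, each value of its support function at a positive level is given by one linear program of polynomial size. The construction also places the support function between two prescribed order statistics, over a range that is optimal up to the factor $1-\eps$.
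\end{abstract}

\section{Introduction}

A statistical depth function ranks the elements of a space by their centrality, and deep elements serve as robust estimators of location \cite{ZS}. The basic example is the halfspace depth of Tukey \cite{Tukey}. Its use for location rests on the centerpoint theorem \cite{Rado}: every sample in $\R^p$ admits a point of depth at least $1/(p+1)$. Such a point resists the contamination of any smaller proportion of the data \cite{DG}.

Finding a deep point is difficult when $p$ is large. Clarkson et al.\ \cite{CEMST} reached depth of order $1/p^2$ in time polynomial in $p$, and Har-Peled and Zhou \cite{HZ} obtained deep points by intersecting convex hulls of random subsamples. Cherapanamjeri \cite{Cher} reached order $1/p$ up to a small displacement of the point. Without displacement, Dutta and Pisula \cite{DP} reached order $1/(p\log p\log\log p)$, and Dutta and Dutta \cite{DD} reached $1/(2(p+1))$.

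When observations are imprecise, points are replaced by sets or fuzzy sets \cite{Zadeh}. Gonz\'alez-de-la-Fuente, Nieto-Reyes and Ter\'an extended the Tukey depth to these data by means of support functions \cite{GNT1,GNT2}; see also \cite{CLM} for random sets. For $p=1$, the deepest fuzzy sets are obtained by taking medians of the support function \cite{GNT3}, and they include the median of Sinova et al.\ \cite{Sinova}. For $p\ge2$ this recipe fails, because a pointwise median of support functions need not be a support function \cite[Example 3.3]{GNT3}. The recent paper \cite{GNT4} studies the continuity and consistency of the fuzzy Tukey depth and singles out computation as its main difficulty. It approximates the depth with finitely many levels, analyses the approximation for triangular fuzzy numbers, and takes the deepest observation as the centre in its simulations.

{\bf Motivation:} These works leave open how to produce a fuzzy set on $\R^p$ that is guaranteed to be deep. The natural approaches do not do it.
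\begin{itemize}
\item The deepest observation may have depth $1/n$, as happens for points in convex position.
\item Finitely many directions and levels cannot certify any depth. If all observations equal $A$, every fuzzy set other than $A$ has depth $0$, even one whose support function agrees with that of $A$ on the whole grid.
\item An algorithm for crisp centerpoints, however good, does not by itself solve the problem. If it is run separately on the support points at each direction and level, the answers need not define convex, nested sets. Taking the convex hull of the answers may require $2^p$ of them, for instance when all observations equal a cube.
\item There is a largest convex set whose support function lies below a given directional quantile \cite{FM}. For crisp data it is a Tukey region, and deciding membership in it is coNP-complete when $p$ is part of the input \cite{Teng}.
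\end{itemize}
To our knowledge, no construction polynomial in $n$ and $p$ was known to guarantee an inverse polynomial depth in $p$, either for fuzzy sets or for convex sets.

{\bf Contributions:} For every fixed $\eps\in(0,1)$, we give a randomized construction that guarantees depth greater than $(1-\eps)/(p+1)$ (Theorem \ref{depth}). No rule can guarantee more than $1/(p+1)$ (Proposition \ref{sharp}). The estimator is a formula of polynomial size in which the observations are combined only by intersections and convex hulls. The formula is drawn before the data are seen and, with probability at least $1-2^{-n}$, it is correct for all samples at once. This uniformity is what covers the continuum of directions and levels, without discretization error and without continuity assumptions. For levels that are rational polytopes, the estimator is evaluated exactly by linear programming (Theorem \ref{LP}). The method also gives convex substitutes for other directional quantiles (Theorem \ref{quant}) and for the pointwise median of convex functions (Corollary \ref{functions}).

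The proof has a geometric part and a combinatorial part. The geometric part finds a point which the convex hull of a small random subsample misses with nearly the smallest possible exponential rate. It starts from the point and the balancing argument of \cite{DD}, which rely on Forster's theorem \cite{Forster}; that theorem was first applied to centerpoints in \cite{Cher}. The rate is then sharpened with Helly's theorem and an entropy conditioning argument of the kind used in \cite{RT,GK}. The combinatorial part adapts the amplification of Boolean formulas of Ajtai \cite{Ajtai} and Valiant \cite{Valiant} to convex sets, where the distributive law fails and intersections may be empty.

{\bf Organization of the paper.} Section \ref{prelim} fixes the notation. Section \ref{main} states the main results and Section \ref{proofs} proves them. Section \ref{comp} deals with the evaluation of the estimator, with the proof in the Appendix. Section \ref{concl} discusses the limits of the results.

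\section{Preliminaries, on fuzzy sets and formulas}\label{prelim}

We write $[n]:=\{1,\dots,n\}$ and use natural logarithms. The levels of a function $A:\R^p\to[0,1]$ are $A_\alpha:=\{x:A(x)\ge\alpha\}$ for $\alpha\in(0,1]$, together with the closure $A_0$ of their union. The class $\Fc$ consists of the functions whose levels are all non-empty, compact and convex. We call its elements fuzzy sets, and we call indicator functions of points crisp. The support function of $A\in\Fc$ is
$$s_A(u,\alpha):=\max\{\langle u,x\rangle:x\in A_\alpha\},\qquad (u,\alpha)\in\Sph\times[0,1],$$
where $\Sph$ is the unit sphere. It satisfies $s_A(u,0)=\lim_{\alpha\downarrow0}s_A(u,\alpha)$. The uniform metric is $d_\infty(A,A'):=\sup_{u,\alpha}|s_A(u,\alpha)-s_{A'}(u,\alpha)|$.

A sample is any $\A=(A_1,\dots,A_n)\in\Fc^n$; no probability model is assumed. The sample fuzzy Tukey depth \cite{GNT1,GNT4} of $M\in\Fc$ is
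$$D^n_{FT}(M;\A):=\frac1n\inf_{u,\alpha}\min\bigl(\#\{i:s_{A_i}(u,\alpha)\le s_M(u,\alpha)\},\ \#\{i:s_{A_i}(u,\alpha)\ge s_M(u,\alpha)\}\bigr).$$
Let $s_{(1)}(u,\alpha)\le\dots\le s_{(n)}(u,\alpha)$ be the values $s_{A_i}(u,\alpha)$ in increasing order. For an integer $0\le b<n$,
\begin{equation}\label{band}
D^n_{FT}(M;\A)\ge\frac{b+1}{n}\quad\Longleftrightarrow\quad s_{(b+1)}\le s_M\le s_{(n-b)}\ \text{ on }\Sph\times[0,1].
\end{equation}

For compact convex sets $K,K'\subseteq\R^p$, possibly empty, put
$$K\wedge K':=K\cap K',\qquad K\vee K':=\conv(K\cup K').$$
A \emph{formula} $\Phi(K_1,\dots,K_n)$ is a finite expression in these two operations, and its \emph{size} is the number of occurrences of variables. Every formula is increasing in each argument. It acts on a sample by
$$\Phi(\A)(x):=\sup\{\alpha\in(0,1]:x\in\Phi((A_1)_\alpha,\dots,(A_n)_\alpha)\},\qquad\sup\emptyset:=0.$$
In general $\Phi(\A)$ has empty levels, and so it need not belong to $\Fc$.

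\section{Main results}\label{main}

All the results concern the following formula.

\begin{definition}
Let $R,L,m,k$ be positive integers. For each $(r,l,j)\in[R]\times[L]\times[m]$, let $S_{rlj}$ be the set of values taken by $k$ uniform draws from $[n]$, all draws being independent. The \emph{random formula} with these parameters is
\begin{equation}\label{Phi}
\Phi(K_1,\dots,K_n):=\bigwedge_{r=1}^{R}\ \bigvee_{l=1}^{L}\ \bigwedge_{j=1}^{m}\ \bigvee_{i\in S_{rlj}}K_i .
\end{equation}
\end{definition}

Its size is at most $RLmk$. Throughout, $c(\eps):=C\eps^{-4}\log^2(2/\eps)$, where $C$ is a sufficiently large absolute constant.

\subsection{A formula for a deep fuzzy set}

\begin{theorem}\label{depth}
Let $n,p\ge1$ and $\eps\in(0,1)$. There are explicit parameters, with
$$RLmk\le n^{2+\eps}(p+1)^{c(\eps)},$$
for which the random formula has the following property with probability at least $1-2^{-n}$. For every sample $\A\in\Fc^n$, the function $M:=\Phi(\A)$ satisfies:
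\begin{itemize}
\item[(a)] $M\in\Fc$, and $M_\alpha=\Phi((A_1)_\alpha,\dots,(A_n)_\alpha)$ for all $\alpha\in(0,1]$;
\item[(b)] $D^n_{FT}(M;\A)>\dfrac{1-\eps}{p+1}$.
\end{itemize}
\end{theorem}

We call $M$ an \emph{approximate fuzzy centerpoint}. The probability refers only to the sets $S_{rlj}$, so the data may even be chosen by an adversary who knows the formula.

\begin{corollary}\label{props}
Let $\Phi$ have the property in Theorem \ref{depth}, and let $\A,\A'\in\Fc^n$.
\begin{itemize}
\item[(i)] If $A_i\le A_i'$ for all $i$, then $\Phi(\A)\le\Phi(\A')$.
\item[(ii)] $\Phi(A_1\circ\psi,\dots,A_n\circ\psi)=\Phi(\A)\circ\psi$ for every affine bijection $\psi$ of $\R^p$.
\item[(iii)] If $A\in\Fc$, and $d_\infty(A_i,A)\le\Delta$ for all but at most $(1-\eps)n/(p+1)$ indices $i$, then $d_\infty(\Phi(\A),A)\le\Delta$.
\end{itemize}
\end{corollary}

By (iii), the replacement breakdown point of the estimator in the metric $d_\infty$ exceeds $(1-\eps)/(p+1)$.

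\subsection{Other quantiles and optimality}

For a set, unlike a point, the lower and upper bounds in \eqref{band} are different requirements, and one can be traded against the other. Theorem \ref{depth} is the case $a=0$ of the next result.

\begin{theorem}\label{quant}
Let $n,p\ge1$ and $\eps\in(0,1)$, and let $a,b\ge0$ be integers with $a<n$ and
\begin{equation}\label{range}
(p+1)b\le(1-\eps)(n-a).
\end{equation}
There are explicit parameters, with $RLmk\le\frac{n}{n-a}\,n^{2+\eps}(p+1)^{c(\eps)}$, for which the following holds with probability at least $1-2^{-n}$. For every $\A\in\Fc^n$, the function $M:=\Phi(\A)$ satisfies Theorem \ref{depth}(a) and
\begin{equation}\label{sandwich}
s_{(a+b+1)}\le s_M\le s_{(n-b)}\quad\text{on }\Sph\times[0,1].
\end{equation}
\end{theorem}

For instance, $a=\lfloor n/2\rfloor$ gives a support function lying between the directional median and the directional quantile of order about $1-(1-\eps)/(2p+2)$. Apart from the factor $1-\eps$, condition \eqref{range} is needed for the mere existence of $M$.

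\begin{proposition}\label{sharp}
Let $a,b\ge0$ be integers with $a+b<n$ and $(p+1)b\ge n-a$. There is a crisp sample for which no $M\in\Fc$ satisfies \eqref{sandwich}. In particular, if $p+1$ divides $n$, there is a sample for which every fuzzy set has depth at most $1/(p+1)$.
\end{proposition}

The same formula can be applied to convex functions. In that case we read $f\vee g$ as $\max(f,g)$, and $f\wedge g$ as the supremum of the common affine minorants of $f$ and $g$, which is identically $-\infty$ if there are none.

\begin{corollary}\label{functions}
Take the hypotheses and parameters of Theorem \ref{quant} with $p=d+1$. With probability at least $1-2^{-n}$, for all convex $f_1,\dots,f_n:\R^d\to\R$, the convex function $\Phi(f_1,\dots,f_n)$ lies everywhere between the pointwise order statistics $f_{(a+b+1)}$ and $f_{(n-b)}$.
\end{corollary}

\section{Proofs of the results in Section \ref{main}}\label{proofs}

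Set $q:=p+1$ and $\lambda:=-\log(1-1/q)$, so that $1/q\le\lambda\le2/q\le1$. We use the theorems of Helly and Carath\'eodory, Bernstein's inequality, and the basic properties of the entropy $H$ and the relative entropy $\KL$ on finite sets \cite{CT}. We also use three further results.
\begin{itemize}
\item[(F)] Forster's theorem \cite{Forster}. Let $y_1,\dots,y_N\in\R^q$, with $N\ge q$, be such that any $q$ of them are linearly independent. There is an invertible matrix $G$ such that the vectors $v_i:=Gy_i/\|Gy_i\|$ satisfy $N^{-1}\sum_iv_iv_i^\top=\mathrm{Id}/q$.
\item[(T)] The matrix Chernoff bound \cite[Theorem 1.1]{Tropp}. Let $Y_i$ be finitely many independent positive semidefinite $q\times q$ matrices of norm at most $1$, with $\sum_i\E Y_i=t\,\mathrm{Id}$. The least eigenvalue of $\sum_iY_i$ is at least $t/2$, except with probability at most $qe^{-t/8}$.
\item[(S)] The sign pattern bound \cite[Theorem 6.2.1]{Mat}. If $N\ge v\ge2$, then $N$ real polynomials of degree at most $p$ in $v$ variables realize at most $(50pN/v)^v$ sign vectors in $\{-,0,+\}^N$.
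\end{itemize}

\subsection{A point that random hulls rarely miss}

Fix $x_1,\dots,x_n\in\R^p$ and let $\mu$ be the uniform distribution on $[n]$. For a distribution $\nu$ on $[n]$, $z\in\R^p$ and $k\ge0$, define
$$\varphi_k(z;\nu):=\nu^{\otimes k}\bigl\{(i_1,\dots,i_k):z\notin\conv\{x_{i_1},\dots,x_{i_k}\}\bigr\}.$$
Lying outside a convex hull is an open condition. Hence $\varphi_k$ is jointly lower semicontinuous in $z$, $\nu$ and the points $x_i$.

The first lemma uses the point and the balancing argument of \cite[Section 6]{DD}. We include a proof because we need an exponential tail.

\begin{lemma}\label{crude}
For every $\nu$ there is $z\in\conv\{x_1,\dots,x_n\}$ such that $\varphi_k(z;\nu)\le27q\,e^{-k/(32q)}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By semicontinuity and compactness, the assertion passes to limits of the weights and of the points. We may therefore assume that $\nu$ is rational. Repeating points, we may assume that $\nu$ is uniform and $n\ge q$. Perturbing them, we may assume that any $q$ of the vectors $y_i:=(x_i,1)$ are linearly independent.

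Take $G$ and $v_i$ from (F), and let $\bar v:=n^{-1}\sum_iv_i$. The vector $G^{-1}\bar v$ is a positive combination of the $y_i$, so it is a positive multiple of $(z,1)$ for some $z\in\conv\{x_1,\dots,x_n\}$. If $\bar v$ is a non-negative combination of some of the $v_i$, then $z$ is a convex combination of the corresponding $x_i$.

The bound is trivial for $k\le1$. Otherwise let $h:=\lfloor k/2\rfloor$, and let $V_1,\dots,V_h,V_1',\dots,V_h'$ be independent uniform draws from the list $v_1,\dots,v_n$. Put
$$\Sigma:=\frac1h\sum_iV_iV_i^\top,\qquad \xi:=\bar v-\frac1h\sum_iV_i,$$
and define $\Sigma',\xi'$ in the same way from the $V_i'$. When both matrices are invertible,
\begin{equation}\label{balance}
2\bar v=\frac1h\sum_i\bigl(1+\langle\Sigma^{-1}V_i,\xi'\rangle\bigr)V_i+\frac1h\sum_i\bigl(1+\langle\Sigma'^{-1}V_i',\xi\rangle\bigr)V_i'.
\end{equation}

By (T), $\Sigma\succeq\mathrm{Id}/(2q)$ except with probability $qe^{-h/(8q)}$. Condition on $V_1,\dots,V_h$ with this property, and let $w:=\Sigma^{-1}V_i$, so that $\|w\|\le2q$. The variables $\langle w,V_j'-\bar v\rangle$ are independent and centred. They are bounded by $4q$ and have variance at most $\|w\|^2/q\le4q$. By Bernstein's inequality, $\langle w,\xi'\rangle<-1$ has conditional probability at most $e^{-3h/(32q)}$.

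The same holds with the two halves exchanged. Thus \eqref{balance} holds with non-negative coefficients, except with probability at most
$$2qe^{-h/(8q)}+2he^{-3h/(32q)}\le26q\,e^{-h/(16q)}\le27q\,e^{-k/(32q)},$$
where we used $he^{-h/(32q)}\le12q$ and $h\ge(k-1)/2$.
\end{proof}

We now raise the rate $1/(32q)$ to nearly $\lambda$. Fix $\theta\in(0,1/3)$ and set
$$\eta:=\frac{\theta}{2\log(2e/\theta)},\qquad h:=\Bigl\lceil\frac{66q}{\eta}\log(27q^2)\Bigr\rceil,\qquad \mathcal N:=\{\nu:\KL(\nu\|\mu)\le(1-\theta)\lambda\}.$$

\begin{lemma}\label{robust}
There is $z\in\R^p$ such that $\varphi_h(z;\nu)\le e^{-\eta h/(66q)}$ for every $\nu\in\mathcal N$.
\end{lemma}

\begin{proof}
{\it Step 1.} We show that any $\nu_1,\dots,\nu_q\in\mathcal N$ satisfy $t:=\sum_i\min_j\nu_j(i)\ge\eta$.

Partition $[n]$ into sets $P_1,\dots,P_q$, possibly empty, such that $\nu_j$ attains the minimum on $P_j$. On $[q]\times[n]$, the distribution $(j,i)\mapsto\nu_j(i)/q$ has relative entropy at most $(1-\theta)\lambda$ with respect to the uniform one. These two distributions give the event $\{(j,i):i\in P_j\}$ probabilities $t/q$ and $1/q$. The data processing inequality and the bound $(1-y)\log(1-y)\ge-y$ yield
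\begin{align*}
(1-\theta)\lambda&\ge\frac tq\log t+\Bigl(1-\frac tq\Bigr)\Bigl(\log\Bigl(1-\frac tq\Bigr)+\lambda\Bigr)\\
&\ge\lambda-\frac tq\Bigl(\lambda+1+\log\frac1t\Bigr)\ \ge\ \lambda\Bigl(1-t\log\frac{e^2}{t}\Bigr),
\end{align*}
with the convention $0\log0=0$. Hence $\theta\le t\log(e^2/t)\le2\sqrt t$. The outer inequality gives $\log(e^2/t)\le2\log(2e/\theta)$, and then the first one gives $t\ge\eta$.

{\it Step 2.} For $\nu\in\mathcal N$ consider the compact set
$$F_\nu:=\{y\in\conv\{x_1,\dots,x_n\}:\varphi_h(y;\nu)\le27q\,e^{-\eta h/(33q)}\}.$$
Any $q$ of these sets have a common point. Indeed, given $\nu_1,\dots,\nu_q\in\mathcal N$, let $\rho:=t^{-1}\min_j\nu_j$ and let $y$ be the point of Lemma \ref{crude} for $\rho$. By Step 1, each $\nu_j$ is a mixture in which $\rho$ has weight $\eta$. The number $N$ of draws from that component among $h$ draws is binomial with parameters $h$ and $\eta$. Therefore
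$$\varphi_h(y;\nu_j)\le\E\,\varphi_N(y;\rho)\le27q\bigl(1-\eta(1-e^{-1/(32q)})\bigr)^h\le27q\,e^{-\eta h/(33q)}.$$

{\it Step 3.} By Helly's theorem, the compact convex sets $\conv F_\nu$, $\nu\in\mathcal N$, have a common point $z$. For each $\nu$, Carath\'eodory's theorem writes $z$ as a convex combination of $q$ points of $F_\nu$. A convex set that misses $z$ must miss one of those points. Hence
$$\varphi_h(z;\nu)\le27q^2e^{-\eta h/(33q)}\le e^{-\eta h/(66q)}.\qedhere$$
\end{proof}

\begin{proposition}\label{capture}
For $\eps\in(0,1)$ there is an explicit $\Gamma=\Gamma(q,\eps)\ge1$, with
$$\log\Gamma=O\bigl(\eps^{-3}\log^2(2/\eps)\log q\bigr),$$
such that every finite non-empty list of points in $\R^p$ admits $z\in\R^p$ with
$$\varphi_k(z;\mu)\le\Gamma\Bigl(1-\frac{1-\eps/2}{q}\Bigr)^k\quad\text{for all }k\ge0.$$
\end{proposition}

For fixed $\eps$, the factor $\Gamma$ is polynomial in the dimension. The usual count of halfspaces through a centerpoint gives a factor that is exponential in the dimension, and this would not suffice below.

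\begin{proof}
Take $\theta:=\eps/6$ and the point $z$ of Lemma \ref{robust}. Let $J:=\lfloor264/\eta\rfloor+1$, $k_0:=Jh/\theta$ and $\Gamma:=e^{\lambda k_0}$. Then $\log\Gamma=O(\theta^{-1}\eta^{-2}\log q)$, which has the stated order. Since $e^{-(1-3\theta)\lambda}=(1-1/q)^{1-\eps/2}\le1-(1-\eps/2)/q$, it suffices to prove
$$\varphi_k(z;\mu)\le e^{-(1-3\theta)\lambda k}\quad\text{for }k\ge k_0.$$

Suppose instead that $\varphi_k(z;\mu)=e^{-\Lambda}$ with $k\ge k_0$ and $\Lambda<(1-3\theta)\lambda k$. Call a tuple of indices \emph{bad} if the hull of the corresponding points misses $z$. Let $(I_1,\dots,I_k)$ be uniform on the set $\mathcal B$ of bad $k$-tuples. This vector is exchangeable and all its subtuples are bad. We shall find a block of $h$ coordinates that, given the earlier ones, is too close to independent to be always bad.

{\it Step 1.} For $0\le t<k$, let $g_t:=\log n-H(I_{t+1}\mid I_1,\dots,I_t)\ge0$. The sequence $g_t$ is non-decreasing, by exchangeability and because conditioning reduces entropy. By the chain rule, its sum is $k\log n-\log|\mathcal B|=\Lambda$. Since $Jh\le\theta k$,
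$$g_{Jh}\le\frac{\Lambda}{k-Jh}\le\lambda.$$
Thus some $t\in\{0,h,\dots,(J-1)h\}$ satisfies $g_{t+h}-g_t\le\lambda/J$.

Put $W:=(I_1,\dots,I_t)$. Given $W=w$, let $Q_w$ be the law of $(I_{t+1},\dots,I_{t+h})$, and let $\nu_w$ be the common law of each of $I_{t+1},\dots,I_k$. Then $\KL(Q_w\|\nu_w^{\otimes h})=hH(\nu_w)-H(Q_w)$, and so
\begin{equation}\label{upperKL}
\E\,\KL(Q_W\|\nu_W^{\otimes h})=\sum_{s=0}^{h-1}(g_{t+s}-g_t)\le\frac{2h}{Jq}.
\end{equation}

{\it Step 2.} We show that $\Prob(\nu_W\in\mathcal N)\ge1/2$. Let $\mathcal B_w\subseteq[n]^{k-t}$ be the set of completions of $w$ to a bad $k$-tuple, and write $|\mathcal B_w|=n^{k-t}e^{-\Lambda(w)}$. Since $\Prob(W=w)=n^{-t}e^{\Lambda-\Lambda(w)}$, the values $w$ with $\Lambda(w)>\Lambda+\log2$ have total probability at most $1/2$.

Consider any other $w$. Subadditivity of entropy gives $(k-t)H(\nu_w)\ge\log|\mathcal B_w|$. Since $\theta\lambda k\ge Jh/q\ge\log2$,
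$$\KL(\nu_w\|\mu)=\log n-H(\nu_w)\le\frac{\Lambda+\log2}{k-t}\le\frac{1-2\theta}{1-\theta}\,\lambda\le(1-\theta)\lambda.$$

{\it Step 3.} The law $Q_w$ is carried by bad $h$-tuples. Whenever $\nu_w\in\mathcal N$, Lemma \ref{robust} therefore gives
$$\KL(Q_w\|\nu_w^{\otimes h})\ge-\log\varphi_h(z;\nu_w)\ge\frac{\eta h}{66q}.$$
By Step 2, the left side of \eqref{upperKL} is at least $\eta h/(132q)$. Hence $J\le264/\eta$, a contradiction.
\end{proof}

\subsection{One formula for all samples}

The \emph{pattern} of a set $E\subseteq[n]$, points $(x_i)_{i\in E}$ in $\R^p$ and a point $z\in\R^p$ is the family
$$\{S\subseteq[n]:z\in\conv\{x_i:i\in S\cap E\}\}.$$
Counting patterns takes the place of the missing Vapnik--Chervonenkis property.

\begin{lemma}\label{patterns}
There are at most $e^T$ patterns, where $T:=2q^2n\log(2n)$.
\end{lemma}

\begin{proof}
Translate so that $z=0$, and define $x_i$ arbitrarily for $i\notin E$. The origin lies in the hull of a family of vectors if and only if that family contains a minimal linearly dependent subfamily whose relation has all its coefficients of one sign. Consider the minors, of all orders, of the $p\times n$ matrix with columns $x_i$. Their vanishing determines the minimal dependent subfamilies. By Cramer's rule, their signs determine the signs in each relation.

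The number of minors lies between $pn$ and $(n+1)^p$, and they have degree at most $p$ in $pn$ variables. By (S), they have at most $(50(n+1)^p)^{pn}$ sign vectors; this is trivial if $pn=1$. There are $2^n$ choices of $E$. So the logarithm of the number of patterns is at most $(1+6p+p^2)\,n\log(2n)\le T$.
\end{proof}

Under the hypotheses of Theorem \ref{quant}, put
$$\gamma:=\frac{n-a}{n},\qquad\tau:=\frac{(1-\eps)\gamma}{q},\qquad\tau':=\frac{(1-\eps/2)\gamma}{q},$$
so that $b\le\tau n$. With $\Gamma$ from Proposition \ref{capture}, the parameters of the formula are
\begin{equation}\label{param}
\begin{gathered}
k:=\Bigl\lceil\frac{2q}{\eps\gamma}\log\frac{16\Gamma}{\eps}\Bigr\rceil,\qquad R:=2n+1,\qquad L:=\lceil(8T)^{1+\eps/3}\rceil,\\
m:=\lceil\delta^{-1}\log(2L)\rceil,\quad\text{where }\delta:=(1-\tau)^k.
\end{gathered}
\end{equation}

\begin{lemma}\label{random}
The parameters \eqref{param} satisfy $RLmk\le\gamma^{-1}n^{2+\eps}q^{c(\eps)}$. With probability at least $1-2^{-n}$, both of the following hold.
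\begin{itemize}
\item[(I)] For every $B\subseteq[n]$ with $|B|\le b$ there is $r$ such that, for every $l$, some $S_{rlj}$ is disjoint from $B$.
\item[(II)] $\Phi(K_1,\dots,K_n)\ne\emptyset$ for all compact convex $K_1,\dots,K_n\subseteq\R^p$ of which at most $a$ are empty.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: size.} Since $\tau\le1/2$, we have $\delta^{-1}\le e^{2\tau k}\le e(16\Gamma/\eps)^{4/\eps}$. Substituting in \eqref{param} and using $q\ge2$,
$$RLmk\le\gamma^{-1}n^{2+\eps/3}(\log 2n)^{7/3}\,q^{O(\eps^{-4}\log^2(2/\eps))}.$$
The stated bound follows because $(\log2n)^{7/3}=O(\eps^{-7/3}n^{2\eps/3})$.

{\it Step 2: property (I).} Fix $B$. Each $S_{rlj}$ avoids $B$ with probability at least $\delta$. For given $(r,l)$, the probability that none of the $m$ sets avoids $B$ is at most $e^{-\delta m}\le1/(2L)$. Thus each $r$ fails with probability at most $1/2$, independently of the others. Summing over $B$, property (I) fails with probability at most $2^n2^{-R}=2^{-n-1}$.

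{\it Step 3: large patterns.} Let $S$ be distributed as the $S_{rlj}$, and call a pattern $\mathcal H$ \emph{large} if $\Prob(S\notin\mathcal H)\le\eps\delta/16$. Fix a large pattern. Since $\delta m\le2\log(2L)$, the probability that $S_{rl1},\dots,S_{rlm}$ all belong to $\mathcal H$ is at least
$$(1-\eps\delta/16)^m\ge e^{-\eps\delta m/8}\ge(2L)^{-\eps/4}.$$
For given $r$, the probability that this happens for no $l$ is at most $\exp(-L^{1-\eps/4}/2)\le e^{-4T}$, because $(1+\eps/3)(1-\eps/4)\ge1$. By Lemma \ref{patterns}, outside an event of probability at most $Re^{-3T}\le2^{-n-1}$,
\begin{equation}\label{hit}
\text{for every large }\mathcal H\text{ and every }r\text{ there is }l\text{ with }S_{rl1},\dots,S_{rlm}\in\mathcal H.
\end{equation}

{\it Step 4: property (II).} Assume \eqref{hit}. Given the sets $K_i$, choose $E\subseteq[n]$ with $|E|=n-a$ and points $x_i\in K_i$ for $i\in E$. Let $z$ be the point of Proposition \ref{capture} for the list $(x_i)_{i\in E}$, and let $\mathcal H$ be the resulting pattern. Among $k$ draws from $[n]$, the number $N$ falling in $E$ is binomial with parameters $k$ and $\gamma$. Given $N$, these draws are independent and uniform on $E$. Hence
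$$\Prob(S\notin\mathcal H)\le\Gamma\,\E\Bigl(1-\frac{1-\eps/2}{q}\Bigr)^N=\Gamma(1-\tau')^k\le\Gamma\delta\,e^{-(\tau'-\tau)k}\le\frac{\eps\delta}{16}.$$
So $\mathcal H$ is large, and \eqref{hit} shows that $z\in\Phi(K_1,\dots,K_n)$.
\end{proof}

\subsection{From points to fuzzy sets}

\begin{proof}[Proof of Theorem \ref{quant}]
Let $\Phi$ satisfy (I) and (II). By \eqref{Phi}, property (I) implies
\begin{equation}\label{omit}
\Phi(K_1,\dots,K_n)\subseteq\bigvee_{i\notin B}K_i\qquad\text{whenever }|B|\le b.
\end{equation}
Fix $\A$, and put $C_\alpha:=\Phi((A_1)_\alpha,\dots,(A_n)_\alpha)$ for $\alpha\in(0,1]$.

{\it Step 1.} The sets $C_\alpha$ are compact, convex and decreasing in $\alpha$. They are non-empty by (II), and they lie in the compact set $\bigvee_i(A_i)_0$.

Both operations commute with decreasing intersections of compact convex sets. This is clear for $\wedge$. For $\vee$, let $K_t\downarrow K$ and $K_t'\downarrow K'$. If one limit is empty, the corresponding sets are eventually empty and the claim is immediate. Otherwise, write a point of $\bigcap_t(K_t\vee K_t')$ as $\beta_ty_t+(1-\beta_t)y_t'$ with $y_t\in K_t$, $y_t'\in K_t'$ and $\beta_t\in[0,1]$. A convergent subsequence shows that the point lies in $K\vee K'$. The reverse inclusion is obvious.

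It follows that $C_\alpha=\bigcap_{0<\beta<\alpha}C_\beta$. Hence $M_\alpha=C_\alpha$ for $\alpha\in(0,1]$, and $M\in\Fc$.

{\it Step 2.} Fix $u\in\Sph$ and $\alpha\in(0,1]$. Rank the indices by increasing value of $s_{A_i}(u,\alpha)$, breaking ties arbitrarily. Applying \eqref{omit} with $B$ the $b$ highest ranked indices gives $s_M(u,\alpha)\le s_{(n-b)}(u,\alpha)$.

For the lower bound, choose $x_i\in(A_i)_\alpha$ with $\langle u,x_i\rangle=s_{A_i}(u,\alpha)$. Let $K_i:=\emptyset$ for the $a$ lowest ranked indices and $K_i:=\{x_i\}$ for the others. By (II) there is $y\in\Phi(K_1,\dots,K_n)$, and $y\in M_\alpha$ by monotonicity. Apply \eqref{omit} to these $K_i$, with $B$ the indices of ranks $a+1,\dots,a+b$. It shows that $y$ is a convex combination of points $x_i$ of rank greater than $a+b$. Thus
$$s_M(u,\alpha)\ge\langle u,y\rangle\ge s_{(a+b+1)}(u,\alpha).$$
Order statistics are continuous functions of their arguments, so letting $\alpha\downarrow0$ gives both inequalities at $\alpha=0$.
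\end{proof}

\begin{proof}[Proof of Theorem \ref{depth}]
Apply Theorem \ref{quant} with $a=0$ and $b=\lfloor(1-\eps)n/q\rfloor$. By \eqref{band}, the depth of $M$ is at least $(b+1)/n>(1-\eps)/q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{props}]
Both operations are monotone and commute with affine bijections, which gives (i) and (ii). For (iii), let $b=\lfloor(1-\eps)n/q\rfloor$. The depth of $\Phi(\A)$ is a multiple of $1/n$, so it is at least $(b+1)/n$. At each $(u,\alpha)$, at least $n-b$ of the values $s_{A_i}$ lie in $[s_A-\Delta,s_A+\Delta]$. Hence $s_{(b+1)}\ge s_A-\Delta$ and $s_{(n-b)}\le s_A+\Delta$, and \eqref{band} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Place $a+b$ observations at the origin. Distribute the other $n-a-b\le pb$ among the coordinate vectors $e_1,\dots,e_p$, with at most $b$ at each. Then $s_{(n-b)}(e_j,1)=0$ for every $j$, so \eqref{sandwich} forces $M_1\subseteq(-\infty,0]^p$. For $u=p^{-1/2}(1,\dots,1)$ this gives
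$$s_M(u,1)\le0<p^{-1/2}=s_{(a+b+1)}(u,1),$$
contradicting \eqref{sandwich}. The last assertion is the case $a=0$, $b=n/q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{functions}]
Assume (I) and (II). Let $g:=\Phi(f_1,\dots,f_n)$, fix $x\in\R^d$, and rank the indices by $f_i(x)$. Property (I) gives $g\le\max_{i\notin B}f_i$ whenever $|B|\le b$, and hence $g(x)\le f_{(n-b)}(x)$.

Choose affine functions $\ell_i\le f_i$ with $\ell_i(x)=f_i(x)$, and regard them as points of $\R^{d+1}$. Let $K_i:=\emptyset$ for the $a$ lowest ranked indices and $K_i:=\{\ell_i\}$ for the others. By induction on the formula, every affine function in $\Phi(K_1,\dots,K_n)$ is a minorant of $g$. By (II) and \eqref{omit}, this set contains a convex combination of the $\ell_i$ of rank greater than $a+b$. Hence $g(x)\ge f_{(a+b+1)}(x)$.
\end{proof}

\section{On the computability of the approximate fuzzy centerpoint}\label{comp}

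A level of $M$ may have exponentially many vertices and facets, so it should not be computed by listing them. Call a set a \emph{presented polytope} if it is given as
\begin{equation}\label{pres}
\{Gy+g:Fy\le f\},
\end{equation}
where $F,G,f,g$ are rational and $\{y:Fy\le f\}$ is non-empty and bounded. This covers polytopes given by their vertices or by inequalities, and Minkowski sums of these.

\begin{theorem}\label{LP}
Fix $\eps\in(0,1)$. Let $\Phi$ have the size and the property in Theorem \ref{depth} or Theorem \ref{quant}, and let $M=\Phi(\A)$. Suppose that $(A_1)_\alpha,\dots,(A_n)_\alpha$ are presented polytopes, for some $\alpha\in(0,1]$. Then $M_\alpha$ is the projection of the solution set of a rational linear system which can be written down in time polynomial in $n$, $p$ and the length of the input. For rational $u,x\in\R^p$, one can compute $\max_{y\in M_\alpha}\langle u,y\rangle$ exactly, and decide whether $M(x)\ge\alpha$, each by one linear program and in polynomial time.
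\end{theorem}

\begin{remark}
The theorem applies at every rational $\alpha\in(0,1]$ to the multivariate analogues of triangular and trapezoidal fuzzy numbers. These have levels $A_\alpha=\alpha P+(1-\alpha)Q$, with presented polytopes $P\subseteq Q$. For such data, bisection on $\alpha$ gives the membership degree $M(x)$ to within $2^{-t}$ by $t$ linear programs. Answers to different queries are always consistent, since they all describe the same fuzzy set.
\end{remark}

\section{Concluding remarks}\label{concl}

The best depth that can be guaranteed for fuzzy data is attained, up to any fixed factor $1-\eps$, by a formula of polynomial size that does not depend on the data. Its correctness for all directions and levels reduces to finitely many statements about configurations of points. The depth itself never has to be evaluated.

The results have several limits. They concern sample depth, and they are optimal in the worst case: a particular sample may admit a much deeper fuzzy set, which we do not find. The formula is random, and we have no efficient deterministic way to produce it. The exponent $c(\eps)$ is large, so the parameters \eqref{param} are not meant for practical use. Finally, we do not know whether a formula of polynomial size can guarantee depth exactly $1/(p+1)$ for fuzzy data.

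\section*{Appendix to Section \ref{comp}}

\begin{proof}[Proof of Theorem \ref{LP}]
We use the homogenization behind the description of convex hulls of unions in \cite{Balas}. For a compact convex set $K\subseteq\R^p$, possibly empty, let
$$\widehat K:=\{(tx,t):x\in K,\ t>0\}\cup\{0\}\subseteq\R^{p+1}.$$
Then $x\in K$ if and only if $(x,1)\in\widehat K$, and
$$\widehat{K\wedge K'}=\widehat K\cap\widehat{K'},\qquad\widehat{K\vee K'}=\widehat K+\widehat{K'}.$$
If $K$ is given by \eqref{pres}, then $\widehat K=\{(Gy+tg,t):Fy\le tf,\ t\ge0\}$, because boundedness implies that $Fy\le0$ only for $y=0$.

View \eqref{Phi} as a rooted tree, which has at most $5RLmk$ nodes. Introduce a variable $w_v\in\R^{p+1}$ for each node $v$, and impose the following constraints:
\begin{itemize}
\item at a node $\wedge$, $w_v$ equals the variable of each of its children;
\item at a node $\vee$, $w_v$ equals the sum of the variables of its children;
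\item at a leaf labelled $i$, $w_v\in\widehat{(A_i)_\alpha}$, written as above with its own auxiliary variables;
\item at the root, $w_v=(x,1)$.
\end{itemize}
By induction on the tree and Theorem \ref{depth}(a), this linear system is solvable for a given $x$ if and only if $x\in M_\alpha$. For fixed $\eps$ it has polynomial length. Maximizing $\langle u,x\rangle$ over its solutions, and testing its feasibility for a given $x$, are rational linear programs. They are therefore solvable exactly in polynomial time \cite{Schrijver}.
\end{proof}

\end{document}
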